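# Dynamic Robust Expected Utility under Conditional Mean and Covariance Information

Claude

*Autonomous unpublished manuscript*

## Abstract

We study an investor who trades in discrete or continuous time and knows only the law of a scenario process that determines the conditional means and covariances of returns. The rest of the return distribution is ambiguous, including its dependence on the scenario. Utility of terminal wealth is concave, nondecreasing and Lipschitz, risky positions lie in a closed convex cone, and risk-free borrowing is unrestricted. We determine the maximin expected utility over all admissible strategies and construct a least favorable market. Dynamic Markowitz rules, with a wealth target that depends only on the observed scenario, come arbitrarily close to the optimum. The main tool is a dynamic converse to the Hansen–Jagannathan bound, which characterizes all bounded pricing kernels consistent with the moment information. For piecewise-linear utility on a finite scenario tree, the problem is exactly one second order cone program, of size linear in the tree. If the compounded Sharpe ratio and the utility function are nonrandom, it reduces to a single period problem. We also obtain closed forms for worst-case risk measures and for a class of uncertain horizons.

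## 1 Introduction

An investor who rebalances over many periods usually has a view on how expected returns and volatilities evolve. She is less likely to know the shape of the return distribution, or how today's losses are related to tomorrow's opportunities. The classical theory requires all of this information (see Merton [17], Kim and Omberg [14]). An ambiguity-averse investor can instead maximize her worst expected utility over the markets that agree with what she knows (see Gilboa and Schmeidler [11]).

For one period, this problem is well understood. Popescu [22] reduces mean and covariance ambiguity to a univariate moment problem by a projection property. Natarajan, Sim and Uichanco [19] use this property to obtain a single second order cone program (SOCP) for piecewise-linear utility, and closed forms for worst-case optimized certainty equivalents. They confine their theory to one period and handle time-varying moments in their experiments by myopic rebalancing. Their argument does not carry over to the dynamic problem. A general trading strategy is nonlinear in past returns, and the moment information need not determine even the mean of terminal wealth.

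The closest dynamic results are those of Chen, He and Zhang [6] and Pınar and Paç [21], who solve multi-period mean and covariance models for lower partial moments. Neufeld and Nutz [20] solve a model with ambiguous Lévy characteristics for logarithmic and power utility. These solutions rely on the homogeneity of the objective. Bartl, Kupper and Neufeld [2] develop a duality theory for robust utility with continuous prices. Murthy and Padmanabhan [18] prove optimality of affine policies in robust control with an exogenous Markov chain, under affine rewards and a decomposability condition on the ambiguity set.

We allow an arbitrary law for the conditional moments and make no homogeneity assumption on the utility. For concave, nondecreasing, Lipschitz utility of terminal wealth, with cone constraints and unrestricted borrowing, our contributions are the following.

1. In Section 2, we characterize the bounded pricing kernels that are consistent with conditional mean and covariance information. This yields the exact maximin value, a least favorable market, and a simple class of strategies that approach the value. We derive an exact SOCP for piecewise-linear utility on scenario trees, and give conditions for a reduction to the single period model of [19].

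2. In Section 3, we solve the corresponding problem for optimized certainty equivalents. When the compounded Sharpe ratio is nonrandom, we obtain dynamic closed forms for the two and three-piece utilities of [19].

3. In Section 4, we compute the least worst-case expected shortfall when the investment horizon has a log-concave density on a bounded interval.

Several ingredients are classical. Trading in proportion to the distance from a fixed target is the mean-variance rule of Li and Ng [16] and Zhou and Li [24]; see Cui et al. [7] for its modification above the target. Černý [5] discusses the compounding of Sharpe ratios. Bounding utility by a pricing kernel is standard convex duality (see Kramkov and Schachermayer [15]). The necessity half of Theorem 2.1 is a variant of the bounds of Hansen and Jagannathan [12] and Gallant, Hansen and Tauchen [10]. Our construction uses the splitting of a prior into posteriors (Aumann and Maschler [1]) and is related to martingales with a prescribed predictable variation (Émery [8]). To our knowledge, the sufficiency half of Theorem 2.1 and the solution in Theorem 2.2 are new.

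## 2 Expected Utility under Ambiguous Markets

Trading takes place on $\{0,1,\dots,T\}$ or on $[0,T]$. Wealth is measured in units of the risk-free asset.

The investor's information is a *scenario model*. It consists of a Polish space $E$, a Borel probability measure $\mathbb P^0$, a filtration $(\mathcal G_t)$ ending in the Borel $\sigma$-field, and predictable processes $\mu_t\in\Re^n$ and $Q_t\succ0$. A scenario $e\in E$ may be a path of regimes or of return predictors, or simply the path of $(\mu_t,Q_t)$.

Risky positions must lie in a closed convex cone $Y$. The choice $Y=\Re^n_+$ prohibits short selling. Let $\phi_t$ maximize $2y'\mu_t-y'Q_ty$ over $Y$, and let $S_t=(\phi_t'Q_t\phi_t)^{1/2}$. The optimality conditions are
$$\phi_t'\mu_t=\phi_t'Q_t\phi_t=S_t^2,\qquad y'(\mu_t-Q_t\phi_t)\le0\quad\forall y\in Y. \tag{2.1}$$
Thus $\phi_t$ is the Markowitz portfolio and $S_t$ is the largest available Sharpe ratio. Define
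$$L_t=\prod_{s=1}^t(1+S_s^2)\quad\text{(discrete time)},\qquad L_t=\exp\Big(\int_0^tS_s^2\,ds\Big)\quad\text{(continuous time)}.$$
We call $\sqrt{L_T-1}$ the compounded Sharpe ratio. In continuous time we assume that $\int_0^T(|\mu_t|+\operatorname{tr}Q_t+S_t^2)\,dt$ is finite in every scenario.

**Definition 2.1.** *A market is a filtered probability space $(\Omega,(\mathcal F_t),\mathbb P)$ carrying a scenario $e$ of law $\mathbb P^0$ and an adapted process $R$ of cumulative excess returns. Viewing $\mathcal G_t$ as a $\sigma$-field on $\Omega$, we require $\mathcal G_t\subseteq\mathcal F_t$ and the following.*

1. *In discrete time, $\Delta R_t=R_t-R_{t-1}$ has mean $\mu_t$ and covariance $Q_t$ given $\mathcal F_{t-1}$.*
2. *In continuous time, $(\mathcal F_t)$ satisfies the usual conditions, and $R_t-\int_0^t\mu_s\,ds$ is a locally square integrable martingale with predictable covariation $\int_0^tQ_s\,ds$.*

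*The family of all markets is denoted by $\mathbb F$.*

Returns may jump, their higher moments may depend on the past, and they may carry information about the future of the scenario.

A strategy is an $(\mathcal F_t)$-predictable process $y_t\in Y$ of amounts invested. Its wealth is $X_t=x_0+\int_0^ty_s'\,dR_s$, where the integral is a sum in discrete time. It is *admissible* if $\mathrm E(\sup_tX_t^-)<\infty$ and, in continuous time, $\int_0^T(|y_t'\mu_t|+y_t'Q_ty_t)\,dt<\infty$ almost surely.

**Definition 2.2.** *A utility is a Borel function $u(e,x)$ on $E\times\Re$ that is concave, nondecreasing and $\bar a$-Lipschitz in $x$ for some constant $\bar a$, with $u(\cdot,0)$ integrable. Its conjugate is*
$$u^*(e,a)=\sup_x\{u(e,x)-ax\},\qquad 0\le a\le\bar a.$$

We usually omit the argument $e$, which can represent a liability or a benchmark. The class contains every nondecreasing piecewise-linear concave function, and $u(x)=\min_{0\le a\le\bar a}\{ax+u^*(a)\}$.

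We do not treat consumption, borrowing limits, or the support and partitioned statistics information of [19]. If further information shrinks $\mathbb F$, our guarantees remain valid but need not be tight.

### 2.1 Target Rules

Let $\psi_t=\phi_t$ in continuous time. In discrete time, let $\psi_t=\phi_t/(1+S_t^2)$ and $X_{t-}=X_{t-1}$.

**Definition 2.3.** *Fix dates $0=t_0<\dots<t_N=T$ and bounded $\mathcal G_{t_i}$-measurable variables $g_i\ge0$ for $i<N$. The associated target rule is*
$$y_t=(\gamma_i-X_{t-})^+\,\psi_t\quad\text{for }t_i<t\le t_{i+1},\qquad \gamma_i=x_0+g_0+\dots+g_i. \tag{2.2}$$

The same rule can be used in every market. To certify its performance, we use *weights*: $\mathcal G_{t_i}$-measurable variables $h_i>0$ that are bounded and bounded away from zero. Put
$$\Phi(g,h)=\mathrm E\min_{0\le a\le\bar a}\Big\{a\Big(x_0+\sum_ig_i\Big)+u^*(a)-a^2\sum_ih_i\frac{L_{t_i}}{L_T}\Big\}-\sum_i\mathrm E\,\frac{g_i^2}{4h_i}. \tag{2.3}$$
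This number is computed from the scenario model alone.

**Proposition 1.** *In every market, the rule (2.2) is admissible and satisfies $\mathrm E\,u(X_T)\ge\Phi(g,h)$ for all weights $h$.*

All proofs are collected in Appendix A.

### 2.2 Conditional Mean and Covariance Information

A bounded random variable $A\ge0$ is a *pricing kernel* of a market if $\mathrm E\big(A(X_T-x_0)\big)\le0$ for every admissible strategy. We do not normalize its mean. Our first theorem identifies the kernels that the moment information permits.

**Theorem 2.1.** *Let a joint law of $(e,A)$ be given, where $e$ has law $\mathbb P^0$ and $A\ge0$ is bounded. Some market in $\mathbb F$ has a pricing kernel with this joint law if and only if*
$$\mathrm E\Big(A^2\,\frac{L_t}{L_T}\,\Big|\,\mathcal G_t\Big)\ \ge\ \big(\mathrm E(A\mid\mathcal G_t)\big)^2\quad\text{a.s., for every date }t. \tag{2.4}$$

For one period with nonrandom moments, (2.4) is the Hansen–Jagannathan bound. In general it conditions only on the scenario, whereas a market must have the right moments after every history of returns as well. The theorem says that these finer requirements impose no further restriction.

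Let $\mathcal A$ be the set of joint laws of $(e,A)$ that have first marginal $\mathbb P^0$ and satisfy $0\le A\le\bar a$ and (2.4). Our main result is the following.

**Theorem 2.2.** *For every scenario model and every utility in Definition 2.2, in discrete or continuous time,*
$$\sup_{\text{target rules}}\ \inf_{\mathbb F}\ \mathrm E\,u(X_T)\;=\;\min_{\mathbb F}\ \sup_{y\text{ admissible}}\mathrm E\,u(X_T)\;=\;V,$$
*where $V\in(-\infty,\infty]$ is given by*
$$V=\min_{\mathcal A}\ \mathrm E\big(x_0A+u^*(A)\big)=\sup_{(t_i),\,g,\,h}\Phi(g,h). \tag{2.5}$$

Thus no admissible strategy can improve on the guarantee of target rules, even if it is chosen with full knowledge of the least favorable market. The rules hold only the current Markowitz portfolio, so no intertemporal hedging portfolio is needed. Given the observed scenario, realized returns enter only through current wealth, and the utility enters only through the targets. The assets and the cone $Y$ affect $V$ only through the scalar process $L$.

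### 2.3 Scenario Trees and Nonrandom Sharpe Ratios

Suppose that time is discrete and $E$ is finite, with scenario probabilities $p_e>0$. A node $v$ at date $t<T$ is an atom of $\mathcal G_t$. Write $p_v$ for its probability and $L_v$ for the value of $L_t$ on it.

**Theorem 2.3.** *On a finite scenario tree, let $u(e,x)=\min_{k\le K}\{a_kx+b_{e,k}\}$ with all $a_k\ge0$. Then $V$ is the value of the SOCP*
$$\begin{aligned}\sup_{w,g,h,s}\quad&\sum_ep_ew_e-\sum_vp_vs_v\\ \text{s.t.}\quad&w_e\le a_k\Big(x_0+\sum_{v\ni e}g_v\Big)+b_{e,k}-a_k^2\sum_{v\ni e}h_v\frac{L_v}{L_T(e)}&&\forall e,k,\\ &4h_vs_v\ge g_v^2,\qquad g_v,h_v,s_v\ge0&&\forall v.\end{aligned} \tag{2.6}$$
*For every feasible point, the target rule with increments $g_v$ guarantees its objective value. The supremum is attained if the slopes include zero and a positive number.*

After introducing variables for the partial sums along the tree, the size of (2.6) is linear in the number of nodes plus $K|E|$. It does not depend on $n$. The tree describes only the conditional moments, and the returns are not discretized.

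**Theorem 2.4.** *In discrete or continuous time, suppose that $u$ does not depend on the scenario and that $L_T$ equals a constant $L$. Then*
$$V=\min\big\{\mathrm E(x_0A+u^*(A))\ :\ 0\le A\le\bar a,\ \ \mathrm EA^2\ge L(\mathrm EA)^2\big\}. \tag{2.7}$$
*This is the value of the single period robust problem with unrestricted borrowing and one risky asset of Sharpe ratio $\sqrt{L-1}$. Rules with one constant target approach this value.*

Under these assumptions, the single period SOCP of [19] gives the dynamic value for piecewise-linear utility, once the Sharpe ratio is compounded.

### 2.4 The Least Favorable Flow of Information

A *random horizon model* is a continuous time model whose scenario is a time $\tau\in[0,T]$, with $\mathcal G_t=\sigma(\{\tau\le s\}:s\le t)$. The Sharpe ratio is a constant $S>0$ up to $\tau$ and is zero afterwards. Every bounded law of $L_T$ arises from such a model. This unannounced end of opportunities is the worst way to generate that law.

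**Theorem 2.5.** *In continuous time, suppose that $u$ does not depend on the scenario. Then $V$ is at least the infimum of $\mathrm E(x_0A+u^*(A))$ over the joint laws of $(L_T,A)$ with the given marginal for $L_T$, with $0\le A\le\bar a$, and with*
$$\ell\,\mathrm E\big(A^2/L_T\mid L_T>\ell\big)\ge\big(\mathrm E(A\mid L_T>\ell)\big)^2\quad\text{whenever }\ell\ge1,\ \mathbb P^0(L_T>\ell)>0. \tag{2.8}$$
*Equality holds in random horizon models.*

### 2.5 Interval Bounds on the Conditional Moments

Tütüncü and Koenig [23] observe that a long-only investor facing entrywise bounds should use the lowest mean and the highest covariance, provided the latter is positive semidefinite. This remains true in the dynamic problem.

**Proposition 2.** *Let $Y=\Re^n_+$. Enlarge $\mathbb F$ by allowing any $(\mathcal F_t)$-predictable conditional moments with $\mu_t\le\tilde\mu_t\le\overline\mu_t$ and $\underline Q_t\le\tilde Q_t\le Q_t$ entrywise. Here $\overline\mu\ge\mu$ and $\underline Q\le Q$ are part of the scenario model, and $\int_0^T\phi_t'\overline\mu_t\,dt<\infty$ in continuous time. Then Theorem 2.2 holds for the enlarged family, with the same value $V$.*

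## 3 Consequences for Risk Measures

In this section $u$ does not depend on the scenario, $u(0)=0$ and $1\in\partial u(0)$. The optimized certainty equivalent (OCE) of Ben-Tal and Teboulle [3, 4] is $\sup_v\{v+\mathrm E\,u(X_T-v)\}$. Following [19], the worst-case OCE of a rule is
$$\sup_{v\in\Re}\Big\{v+\inf_{\mathbb F}\mathrm E\,u(X_T-v)\Big\}.$$
Its negative is the worst-case risk.

**Theorem 3.1.** *The supremum of the worst-case OCE over target rules is*
$$x_0+\min\{\mathrm E\,u^*(A)\ :\ \operatorname{law}(e,A)\in\mathcal A,\ \mathrm EA=1\}, \tag{3.1}$$
*where $\min\emptyset=\infty$. There is a market in which no admissible strategy has an OCE above (3.1).*

For the two utilities solved explicitly in [19], we obtain the following.

**Proposition 3.** *Suppose that $L_T$ equals a constant $L$, and let $a>1$ and $b>0$.*

*(a) For $u(x)=\min\{ax,0\}$, the value (3.1) is $x_0$ if $L\le a$, and is infinite otherwise.*

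*(b) For $u(x)=\min\{ax+b,x,0\}$, the value is infinite if $L>a$. If $L\le a$, it equals*
$$x_0+\frac{b(L-1)}{a(a-1)}$$
*and is attained by the constant target $x_0+2bL/(a(a-1))$.*

Part (a) concerns conditional value-at-risk at tail probability $1/a$. With continuous trading and a constant Sharpe ratio $S>0$, its worst-case value can be made arbitrarily negative exactly when $T>(\log a)/S^2$.

## 4 An Example with an Uncertain Horizon

Consider an investor with a goal $c>x_0$ who minimizes the worst-case expected shortfall $\mathrm E(c-X_T)^+$. Theorem 2.2, applied to $u(x)=\min\{x-c,0\}$, gives the optimal value $(c-x_0)\varepsilon^*$, where
$$\varepsilon^*=\max\{\mathrm EA\ :\ 0\le A\le1,\ \text{(2.4) holds}\}.$$
If $L_T$ equals a constant $L$, then $\varepsilon^*=1/L$ by (2.7), since $A^2\le A$ with equality for indicators.

**Proposition 4.** *In a random horizon model, let $\tau$ have a log-concave density and distribution function $F$. Then $\varepsilon^*$ is the unique root in $(0,1)$ of*
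$$\int_0^\varepsilon\exp\big(-S^2F^{-1}(p)\big)\,dp=\varepsilon^2. \tag{4.1}$$

For $\tau$ uniform on $[0,T]$ and $k=S^2T$, equation (4.1) becomes $1-e^{-k\varepsilon}=k\varepsilon^2$. Table 1 compares its root with the value for a fixed horizon of the same mean.

| $k=S^2T$ | Fixed horizon $T/2$ | Uniform horizon on $[0,T]$ |
|---|---|---|
| 1 | 0.607 | 0.715 |
| 4 | 0.135 | 0.458 |
| 16 | 0.0003 | 0.248 |

Table 1: Least worst-case expected shortfall, as a fraction of the initial gap.

The fraction decays as $e^{-k/2}$ for the fixed horizon and only as $k^{-1/2}$ for the uniform one. In the latter case, the least favorable kernel puts all its weight on the scenarios in which opportunities end early.

## A Proofs

We use two standard facts.

**Compactness** (see Jacod and Mémin [13]). Let $Z$ be a compact metric space. The probability measures on $E\times Z$ with first marginal $\mathbb P^0$ form a weakly compact metrizable set. On this set, $\pi\mapsto\int f\,d\pi$ is continuous for every bounded Borel function $f$ that is continuous in its second argument.

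**Minimax** (Fan [9]). Let $F(\pi,\theta)$ be real valued, continuous and convex in $\pi$ on a compact convex set, and concave in $\theta$ on a convex set. Then $\min_\pi\sup_\theta F=\sup_\theta\min_\pi F$.

The first lemma controls the distance from a fixed target.

**Lemma A.1.** *Suppose that after date $s$ the investor holds $(\gamma-X_{t-})^+\psi_t$, where $\gamma$ is $\mathcal F_s$-measurable, and put $d_t=(\gamma-X_t)^+$. Suppose that the conditional moments of the market satisfy*
$$\phi_t'\tilde\mu_t\ge S_t^2\ge\phi_t'\tilde Q_t\phi_t, \tag{A.1}$$
*as they do with equality in $\mathbb F$. Then there is a nonnegative supermartingale $\Theta$ with $\Theta_s=1$ such that $L_td_t^2\le L_sd_s^2\,\Theta_t$ for $t\ge s$.*

*Proof.* In discrete time, $d_t=d_{t-1}(1-r_t)^+$ with $r_t=\psi_t'\Delta R_t$. By (A.1), the conditional mean $\bar r_t$ of $r_t$ is at least $S_t^2/(1+S_t^2)$, and its conditional variance is at most $S_t^2/(1+S_t^2)^2$. Hence
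$$(1-r_t)^+\le\Big|\frac1{1+S_t^2}-(r_t-\bar r_t)\Big|,$$
and the right side has conditional second moment at most $1/(1+S_t^2)$. Take $\Theta_t=\prod_{s<j\le t}(1+S_j^2)\big((1-r_j)^+\big)^2$.

In continuous time, put $M_t=\int_s^t\phi'\,dR$, and let $D$ solve $dD=-D_-\,dM$ with $D_s=1$. If $d_s=0$, there is no trading. Otherwise $\gamma-X=d_sD$ up to and including the first jump with $\Delta M\ge1$, after which trading stops. In both cases $d_t\le d_s|D_t|$. The process $\Theta=(L/L_s)D^2$ satisfies
$$d\Theta=\Theta_-\big(S^2\,dt-2\,dM+d[M]\big).$$
Its drift rate is $\Theta_-(S^2-2\phi'\tilde\mu+\phi'\tilde Q\phi)\le0$. It is a nonnegative local supermartingale, and hence a supermartingale. □

**Proof of Proposition 1.** Put $d_i=(\gamma_i-X_{t_i})^+$ and $\hat d_i=(\gamma_i-X_{t_{i+1}})^+$. Then $d_0=g_0$ and $d_i\le\hat d_{i-1}+g_i$.

The maximal inequality $\mathbb P(\sup\Theta>\lambda\mid\mathcal F_s)\le1/\lambda$ gives $\mathrm E(\sup\sqrt\Theta\mid\mathcal F_s)\le2$. By Lemma A.1, the supremum of $(\gamma_i-X_t)^+$ on $[t_i,t_{i+1}]$ has mean at most $2\,\mathrm Ed_i$. This is finite by induction. Since $\gamma_i\ge x_0$, we get $\mathrm E(\sup X^-)<\infty$. In continuous time, the remaining integrability condition holds because $X$ has bounded paths. Thus the rule is admissible.

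Let $H_i=\sum_{j\le i}h_jL_{t_j}$. Lemma A.1 and the Cauchy–Schwarz inequality give
$$\mathrm E\,\frac{L_{t_{i+1}}\hat d_i^{\,2}}{H_i}\le\mathrm E\,\frac{L_{t_i}d_i^2}{H_i}\le\mathrm E\,\frac{L_{t_i}\hat d_{i-1}^{\,2}}{H_{i-1}}+\mathrm E\,\frac{g_i^2}{h_i},$$
where the first term on the right is absent for $i=0$. Write $\gamma,\hat d,H$ for the values at $i=N-1$. Summing over $i$ yields
$$\mathrm E(L_T\hat d^{\,2}/H)\le\sum_i\mathrm E(g_i^2/h_i).$$
For every $a\ge0$,
$$aX_T\ \ge\ a\gamma-a\hat d\ \ge\ a\gamma-a^2\frac H{L_T}-\frac{L_T\hat d^{\,2}}{4H}.$$
Add $u^*(a)$, minimize over $a\in[0,\bar a]$, and take expectations. □

The next lemma reveals just enough information to turn a moment inequality into an equality.

**Lemma A.2.** *Let $0\le A\le\bar a$ and $0\le B\le A^2$. Let $\mathcal H$ be a $\sigma$-field such that $\mathrm E(B\mid\mathcal H)\ge(\mathrm E(A\mid\mathcal H))^2$, and let $U$ be uniform and independent of $\mathcal H\vee\sigma(A,B)$. Then there is a variable $\hat A\in[0,\bar a]$, measurable with respect to $\mathcal H\vee\sigma(A,B,U)$, such that*
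$$\mathrm E(A\mid\mathcal H,\hat A)=\hat A,\qquad \mathrm E(B\mid\mathcal H,\hat A)=\hat A^2.$$

*Proof.* Let $\nu$ be the conditional law of $\zeta=(A,B)$ given $\mathcal H$, and let $m$ be its mean. Put $f(a,b)=b-a^2$. On the event $\{f(m)=0\}\in\mathcal H$, take $\hat A=\mathrm E(A\mid\mathcal H)$.

Suppose that $f(m)>0$. For $z$ in the compact set $\{0\le a\le\bar a,\ 0\le b\le a^2\}$, the function $\theta\mapsto f(m+\theta(z-m))$ is concave, positive at $0$ and nonpositive at $1$. It therefore has a unique zero $\theta(z)\in(0,1]$. This zero is Borel in $(m,z)$. For fixed $m$ it is bounded away from zero, because $f$ is locally Lipschitz. Hence $C=\int\theta^{-1}d\nu$ lies in $[1,\infty)$.

Use $U$ to draw a signal $\zeta'$ from the probability kernel
$$\frac1C\Big[\delta_\zeta(dz')+\Big(\frac1{\theta(z')}-1\Big)\nu(dz')\Big].$$
Given $\mathcal H$, the joint law of $(\zeta',\zeta)$ is
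$$\frac{\nu(dz')}{C\,\theta(z')}\Big[\theta(z')\,\delta_{z'}(dz)+\big(1-\theta(z')\big)\,\nu(dz)\Big].$$
Thus $\mathrm E(\zeta\mid\mathcal H,\zeta')=m+\theta(\zeta')(\zeta'-m)$. This point is a zero of $f$, so it has the form $(\hat A,\hat A^2)$. Conditioning on the smaller $\sigma$-field $\mathcal H\vee\sigma(\hat A)$ gives the claim. □

**Lemma A.3.** *Every law in $\mathcal A$ can be realized on a filtered space with $\mathcal G_t\subseteq\mathcal F_t$, together with a process $A_t\in[0,\bar a]$, so that $A_T=A$ and both $A_t$ and $A_t^2/L_t$ are martingales. In continuous time, the filtration satisfies the usual conditions and the process is càdlàg.*

*Proof.* First fix finitely many dates $0=t_0<\dots<t_N=T$, and write $i$ for $t_i$. Take uniforms $U_0,\dots,U_{N-1}$, independent of one another and of $(e,A)$, and put $A_N=A$. Working backwards, obtain $A_i$ by applying Lemma A.2 to
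$$\big(A_{i+1},\ A_{i+1}^2L_i/L_{i+1}\big),\qquad \mathcal H=\mathcal G_i,\qquad U=U_i.$$
Each completed step gives
$$\mathrm E(A_{i+1}\mid\mathcal G_i,A_i)=A_i,\qquad \mathrm E\big(A_{i+1}^2/L_{i+1}\mid\mathcal G_i,A_i\big)=A_i^2/L_i. \tag{A.2}$$
By (A.2) at the later dates, $(A_{i+1},A_{i+1}^2/L_{i+1})$ and $(A,A^2/L_T)$ have the same conditional mean given $\mathcal G_i$. Hence (2.4) and $L_i\le L_{i+1}$ supply the hypotheses of Lemma A.2 at step $i$.

The variables $A_0,\dots,A_{i-1}$ are measurable with respect to $\mathcal G_i\vee\sigma(A_i,U_0,\dots,U_{i-1})$. These uniforms are independent of $(e,A_i,A_{i+1})$. Therefore (A.2) also holds given $\mathcal F_i=\mathcal G_i\vee\sigma(A_0,\dots,A_i)$. This proves the lemma in discrete time.

In continuous time, apply the construction on each grid $\mathbb D_m=\{jT2^{-m}:0\le j\le2^m\}$. Set the process to zero at the other points of $\mathbb D=\bigcup_m\mathbb D_m$. By compactness, a subsequence of the resulting laws on $E\times[0,\bar a]^{\mathbb D}$ converges. The law of $(e,A_T)$ is unchanged in the limit.

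Take $s<t$ in $\mathbb D$, an event $G\in\mathcal G_s$, and a continuous function $\chi$ of finitely many coordinates with dates at most $s$. For all large $m$,
$$\mathrm E\big(1_G\,\chi\,(A_t-A_s)\big)=0,\qquad \mathrm E\big(1_G\,\chi\,(A_t^2/L_t-A_s^2/L_s)\big)=0.$$
The integrands are bounded and continuous in the coordinates, so both identities pass to the limit. Thus both processes are bounded martingales on $\mathbb D$. For $t<T$, replace $A_t$ by its right limit along $\mathbb D$, and pass to the usual augmentation of the filtration. Martingale regularization and the continuity of $L$ finish the proof. □

**Proof of Theorem 2.1.** *Necessity.* At $t=T$, (2.4) is Jensen's inequality. Fix $t<T$ and $G\in\mathcal G_t$, and let $\alpha=\mathrm E(A\mid\mathcal G_t)$. Use the target rule whose only nonzero increment is $g=\alpha1_G$ at date $t$. Its final gap $d=(x_0+g-X_T)^+$ vanishes outside $G$, and $X_T-x_0\ge g-d$. The pricing inequality, the Cauchy–Schwarz inequality and Lemma A.1 give
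$$\mathrm E(\alpha^21_G)=\mathrm E(Ag)\le\mathrm E(Ad)\le\big(\mathrm E(1_GA^2L_t/L_T)\big)^{1/2}\big(\mathrm E(\alpha^21_G)\big)^{1/2}.$$
Since $G$ is arbitrary, (2.4) follows.

*Sufficiency.* Let $\bar a$ be a bound on $A$, and take the process of Lemma A.3. Put $v_t=Q_t\phi_t/S_t$ where $S_tA_{t-}>0$, and $v_t=0$ elsewhere. Here $A_{t-}=A_{t-1}$ in discrete time. The Cauchy–Schwarz inequality gives $Q_t-v_tv_t'\succeq0$. Since $S_t=0$ implies $\phi_t=0$, we always have
$$A_{t-}S_tv_t=A_{t-}Q_t\phi_t. \tag{A.3}$$

In discrete time, $A_t$ has conditional mean $A_{t-1}$ and conditional variance $S_t^2A_{t-1}^2$. Let $\xi_t=(A_{t-1}-A_t)/(S_tA_{t-1})$ where the denominator is positive, and $\xi_t=0$ elsewhere. Add to the filtration at each date an independent standard normal vector $\epsilon_t$, and define
$$\Delta R_t=\mu_t+v_t\xi_t+(Q_t-v_tv_t')^{1/2}\epsilon_t.$$
These returns have conditional mean $\mu_t$ and covariance $Q_t$. By (A.3) and (2.1), every admissible strategy satisfies
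$$\mathrm E(A_tX_t\mid\mathcal F_{t-1})=A_{t-1}X_{t-1}+A_{t-1}\,y_t'(\mu_t-Q_t\phi_t)\le A_{t-1}X_{t-1}.$$

In continuous time, the product rule applied to $A^2=L\cdot(A^2/L)$ gives $d\langle A\rangle=S^2A_-^2\,dt$. Add an independent $n$-dimensional Brownian motion $W$, and define
$$d\xi=-\frac{1_{\{SA_->0\}}}{SA_-}\,dA,\qquad dR=\mu\,dt+v\,d\xi+(Q-vv')^{1/2}dW.$$
Since $d\langle\xi\rangle=1_{\{SA_->0\}}dt$, this is a market in $\mathbb F$. By (A.3), the predictable covariation of $A$ with the martingale part of $R$ is $-\int A_-Q\phi\,dt$. Integration by parts shows that
$$AX-\int A_-\,y'(\mu-Q\phi)\,dt$$
is a local martingale. Hence $AX$ is a local supermartingale by (2.1).

In either case, $AX$ is bounded below by the integrable variable $-\bar a\sup X^-$, so it is a supermartingale. Therefore $\mathrm E(AX_T)\le x_0\,\mathrm EA_0=x_0\,\mathrm EA$. □

**Proof of Theorem 2.2.** Subtracting $u(e,0)$, we may assume that $u(e,0)=0$. Let $\Pi$ be the compact set of laws on $E\times[0,\bar a]$ with first marginal $\mathbb P^0$. Put $J(\pi)=\int(x_0a+u^*)\,d\pi$ and $V=\inf_{\mathcal A}J$. The set $\mathcal A$ is nonempty because $A=0$ satisfies (2.4).

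*Step 1: linear form of the constraints.* For a bounded $\mathcal G_t$-measurable $g\ge0$ and a weight $h$ at date $t$, define
$$I_t(\pi;g,h)=\int\Big(ha^2\frac{L_t}{L_T}-ga+\frac{g^2}{4h}\Big)d\pi=\mathrm E\Big(h\beta-g\alpha+\frac{g^2}{4h}\Big),$$
where $\alpha=\mathrm E_\pi(A\mid\mathcal G_t)$ and $\beta=\mathrm E_\pi(A^2L_t/L_T\mid\mathcal G_t)$.

If $\beta\ge\alpha^2$, completing the square gives $I_t\ge0$. Otherwise $G=\{\beta<\alpha^2\}$ has positive probability. Taking $g=2\alpha1_G$ and $h=1_G+\delta$ then gives
$$I_t\le\mathrm E\big(1_G(\beta-\alpha^2)\big)+\delta\bar a^2<0$$
for small $\delta>0$. By positive homogeneity, $\inf_{g,h}I_t$ is $0$ if (2.4) holds at $t$, and is $-\infty$ otherwise. Each $I_t$ is continuous and affine in $\pi$. Thus the constraint at each date is closed and convex, and $\mathcal A$ is compact and convex.

*Step 2: approximation.* Put $u_m^*(e,a)=\max_{|x|\le m}\{u(e,x)-ax\}$. These functions are bounded, nonnegative and continuous in $a$, and they increase to $u^*$. Define $J_m$ by replacing $u^*$ with $u_m^*$ in $J$. Let $\pi_m$ minimize $J_m$ subject to (2.4) at the dates of $\mathbb D_m$, and put $V_m=J_m(\pi_m)$. In discrete time, $\mathbb D_m$ is the set of all dates. The numbers $V_m$ are nondecreasing and at most $V$.

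Let $\pi$ be a limit point of $(\pi_m)$. It satisfies (2.4) on every grid. For any other date $t$, choose grid dates $s\downarrow t$. Jensen's inequality gives
$$\mathrm E_\pi(A^2L_s/L_T\mid\mathcal G_t)\ge\big(\mathrm E_\pi(A\mid\mathcal G_t)\big)^2,$$
and dominated convergence yields (2.4) at $t$. So $\pi\in\mathcal A$. For each $k$, continuity of $J_k$ gives $J_k(\pi)\le\lim V_m$. By monotone convergence, $J(\pi)\le\lim V_m\le V$. Hence $\pi$ attains $V$, and $V_m\uparrow V$.

*Step 3: the investor's guarantee.* On the grid $\mathbb D_m$, the function $J_m(\pi')-\sum_iI_{t_i}(\pi';g_i,h_i)$ is continuous and affine in $\pi'$ and concave in $(g,h)$. Step 1 and the minimax theorem give
$$V_m=\sup_{g,h}\ \min_{\pi'\in\Pi}\Big\{J_m(\pi')-\sum_iI_{t_i}(\pi';g_i,h_i)\Big\}.$$
The inner minimum is attained by choosing a measurable minimizer $a$ in each scenario. It equals (2.3) with $u_m^*$ in place of $u^*$, so it is at most $\Phi(g,h)$. With Step 2 and Proposition 1, we obtain
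$$V\le\sup\Phi\le\sup_{\text{target rules}}\inf_{\mathbb F}\mathrm E\,u(X_T)\le\inf_{\mathbb F}\sup_y\mathrm E\,u(X_T). \tag{A.4}$$

*Step 4: the least favorable market.* If $V=\infty$, (A.4) proves the theorem. Otherwise apply Theorem 2.1 to the minimizer $\pi$. In the resulting market, every admissible strategy satisfies
$$\mathrm E\,u(X_T)\le\mathrm E\big(AX_T+u^*(A)\big)\le\mathrm E\big(x_0A+u^*(A)\big)=V.$$
All the terms of (A.4) are therefore equal, and this market attains the last infimum. □

**Proof of Theorem 2.3.** The conjugate $u^*(e,\cdot)$ is the lower convex envelope of the points $(a_k,b_{e,k})$. For $z\ge0$, concavity of $a\mapsto a\gamma-a^2z$ gives
$$\min_a\{a\gamma+u^*(e,a)-a^2z\}=\min_k\{a_k\gamma+b_{e,k}-a_k^2z\}.$$
Thus, when all $h_v>0$, optimizing (2.6) over $w$ and $s$ gives $\Phi(g,h)$ on the full grid. The supremum of these values is $V$, by the proof of Theorem 2.2. If some $h_v$ vanish at a feasible point, replace each $h_v$ by $h_v+\delta$ and let $\delta\downarrow0$. The target rule does not change, so Proposition 1 gives the asserted guarantee. In particular, no feasible value exceeds $V$.

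For attainment, average the constraints on $w_e$, with weight $\delta$ on a positive slope $a$ and weight $1-\delta$ on the zero slope. Put $\alpha=\delta a$ and $\beta_v=\delta a^2\,\mathrm E(L_v/L_T\mid v)$. Since $g_v\le2\sqrt{h_vs_v}$, the objective is at most a constant minus
$$\sum_vp_v\big(\beta_vh_v-2\alpha\sqrt{h_vs_v}+s_v\big).$$
For small $\delta$, all $\beta_v>\alpha^2$. This is then a positive definite form in the variables $\sqrt{h_v}$ and $\sqrt{s_v}$. Hence the feasible superlevel sets are compact. □

**Proof of Theorem 2.4.** Condition (2.4) at date zero and Jensen's inequality imply $\mathrm EA^2\ge L(\mathrm EA)^2$. Conversely, a variable with this property that is independent of $e$ satisfies (2.4), because $L_t\ge1$. This proves (2.7).

The same formula holds for the single period model with one scenario and $S_1^2=L-1$. Theorem 2.2 for that model gives
$$V=\sup_{g\ge0,\,h>0}\Big[\min_a\big\{a(x_0+g)+u^*(a)-a^2h/L\big\}-\frac{g^2}{4h}\Big].$$
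In the original model, the bracket is the guarantee (2.3) of the constant target $x_0+g$. □

**Proof of Theorem 2.5.** Take a law in $\mathcal A$ and the martingales of Lemma A.3. Let $\sigma=\inf\{t:L_t>\ell\}\wedge T$. The event $G=\{L_T>\ell\}=\{\sigma<T\}$ belongs to $\mathcal F_\sigma$, and $L_\sigma=\ell$ on $G$. Optional sampling gives
$$\ell\,\mathrm E(A^2/L_T\mid G)=\mathrm E(A_\sigma^2\mid G)\ge\big(\mathrm E(A_\sigma\mid G)\big)^2=\big(\mathrm E(A\mid G)\big)^2.$$
So (2.4) implies (2.8), which proves the lower bound.

In a random horizon model, (2.4) is automatic on $\{\tau\le t\}$, where $L_t=L_T$. On the atom $\{\tau>t\}$ it is (2.8) with $\ell=e^{S^2t}$. Since $L_T$ determines $\tau$, the two problems coincide. □

**Proof of Proposition 2.** Since $\phi_t\ge0$, the entrywise bounds imply (A.1). Proposition 1 therefore holds in the enlarged family. That family still contains the least favorable market of Theorem 2.2. □

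**Proof of Theorem 3.1.** Let $\kappa(\alpha)$ be the minimum of $\mathrm E\,u^*(A)$ over the laws in $\mathcal A$ with $\mathrm EA=\alpha$. The set $\mathcal A$ is compact and convex, and $\mathrm E\,u^*(A)$ is an increasing limit of continuous affine functions on it. Hence $\kappa$ is nonnegative, convex and lower semicontinuous.

By (2.5), the value from initial wealth $x$ is $V(x)=\min_\alpha\{x\alpha+\kappa(\alpha)\}$. For fixed increments $g_i$, the gains of a target rule do not depend on initial wealth. The required supremum is therefore
$$\sup_v\{v+V(x_0-v)\}=x_0+\sup_x\{V(x)-x\}=x_0+\kappa(1),$$
by the Fenchel–Moreau theorem. If $\kappa(1)=\infty$, the last assertion is trivial. Otherwise apply Theorem 2.1 to a minimizer. In that market, for every $v$ and every admissible strategy,
$$v+\mathrm E\,u(X_T-v)\le\mathrm E\big(AX_T+u^*(A)\big)\le x_0+\kappa(1).\qquad\square$$

**Proof of Proposition 3.** As in the proof of Theorem 2.4, the constraints in (3.1) reduce to $0\le A\le a$, $\mathrm EA=1$ and $\mathrm EA^2\ge L$. Since $A^2\le aA$, they are infeasible if $L>a$. If $L\le a$, they are met, with $\mathrm EA^2=L$, by
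$$\mathbb P(A=0)=\frac{L-1}a,\qquad\mathbb P(A=1)=\frac{a-L}{a-1},\qquad\mathbb P(A=a)=\frac{L-1}{a(a-1)}.$$
Part (a) follows because $u^*=0$ on $[0,a]$.

For part (b), put $\lambda=b/(a(a-1))$. For $s\in[0,a]$,
$$u^*(s)=\frac{b(s-1)^+}{a-1}\ge\lambda s(s-1),$$
with equality at $0$, $1$ and $a$. The minimum in (3.1) is thus $\lambda(L-1)$. Now take $g=2\lambda L$, $h=\lambda L$ and $v=x_0+2\lambda L-\lambda$. Proposition 1, applied with initial wealth $x_0-v$, gives in every market
$$v+\mathrm E\,u(X_T-v)\ge v+\min_s\{u^*(s)-\lambda s(s-1)\}-\lambda L=x_0+\lambda(L-1).\qquad\square$$

**Proof of Proposition 4.** Let $\Gamma(\varepsilon)$ be the left side of (4.1). The ratio $\Gamma(\varepsilon)/\varepsilon$ is positive, continuous and nonincreasing, and $\Gamma(1)<1$. So (4.1) has a unique root $\bar\varepsilon\in(0,1)$.

Let $A$ be feasible with mean $\varepsilon$. Then
$$\varepsilon^2\le\mathrm E(A^2e^{-S^2\tau})\le\mathrm E(Ae^{-S^2\tau})\le\Gamma(\varepsilon).$$
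The last step holds because, for a given mean, the expectation is largest when $A=1$ on the smallest values of $\tau$. Hence $\varepsilon^*\le\bar\varepsilon$.

For the converse, let $\bar t=F^{-1}(\bar\varepsilon)$ and $A=1_{\{\tau\le\bar t\}}$. Condition (2.4) needs to be checked only on $\{\tau>t\}$ for $t<\bar t$. There it reads
$$\mathrm E\big(e^{-S^2(\tau-t)}\mid t<\tau\le\bar t\big)\ge\mathbb P^0(\tau\le\bar t\mid\tau>t).$$
Equality holds at $t=0$, and the right side is nonincreasing in $t$. The function $q(t)=\mathbb P^0(t<\tau\le\bar t)$ is log-concave, as the tail integral of a log-concave function. Thus $q(t+s)/q(t)$ is nonincreasing in $t$ for every $s\ge0$. The conditional law of $\tau-t$ therefore decreases stochastically in $t$, and the left side is nondecreasing. So $A$ is feasible and $\varepsilon^*=\bar\varepsilon$. □

## References

[1] Aumann, R. J., and M. Maschler (1995): *Repeated Games with Incomplete Information*, MIT Press, Cambridge, MA.

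[2] Bartl, D., M. Kupper, and A. Neufeld (2021): Duality Theory for Robust Utility Maximisation, *Financ. Stochast.* 25, 469-503.

[3] Ben-Tal, A., and M. Teboulle (1986): Expected Utility, Penalty Functions and Duality in Stochastic Nonlinear Programming, *Management Sci.* 32(11), 1445-1466.

[4] Ben-Tal, A., and M. Teboulle (2007): An Old-New Concept of Convex Risk Measures: The Optimized Certainty Equivalent, *Math. Financ.* 17(3), 449-476.

[5] Černý, A. (2020): The Hansen Ratio in Mean-Variance Portfolio Theory, arXiv:2007.15980.

[6] Chen, L., S. He, and S. Zhang (2011): Tight Bounds for Some Risk Measures, with Applications to Robust Portfolio Selection, *Oper. Res.* 59(4), 847-865.

[7] Cui, X., D. Li, S. Wang, and S. Zhu (2012): Better than Dynamic Mean-Variance: Time Inconsistency and Free Cash Flow Stream, *Math. Financ.* 22(2), 346-378.

[8] Émery, M. (1989): On the Azéma Martingales, *Séminaire de Probabilités XXIII*, Lecture Notes in Math. 1372, 66-87.

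[9] Fan, K. (1953): Minimax Theorems, *Proc. Nat. Acad. Sci. USA* 39, 42-47.

[10] Gallant, A. R., L. P. Hansen, and G. Tauchen (1990): Using Conditional Moments of Asset Payoffs to Infer the Volatility of Intertemporal Marginal Rates of Substitution, *J. Econometrics* 45, 141-179.

[11] Gilboa, I., and D. Schmeidler (1989): Maxmin Expected Utility with Non-Unique Prior, *J. Math. Econ.* 18, 141-153.

[12] Hansen, L. P., and R. Jagannathan (1991): Implications of Security Market Data for Models of Dynamic Economies, *J. Polit. Econ.* 99(2), 225-262.

[13] Jacod, J., and J. Mémin (1981): Sur un type de convergence intermédiaire entre la convergence en loi et la convergence en probabilité, *Séminaire de Probabilités XV*, Lecture Notes in Math. 850, 529-546.

[14] Kim, T. S., and E. Omberg (1996): Dynamic Nonmyopic Portfolio Behavior, *Rev. Financ. Stud.* 9(1), 141-161.

[15] Kramkov, D., and W. Schachermayer (1999): The Asymptotic Elasticity of Utility Functions and Optimal Investment in Incomplete Markets, *Ann. Appl. Probab.* 9(3), 904-950.

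[16] Li, D., and W.-L. Ng (2000): Optimal Dynamic Portfolio Selection: Multiperiod Mean-Variance Formulation, *Math. Financ.* 10(3), 387-406.

[17] Merton, R. C. (1971): Optimum Consumption and Portfolio Rules in a Continuous-Time Model, *J. Economic Theory* 3, 373-413.

[18] Murthy, K., and D. Padmanabhan (2026): Optimality of Affine Policies in Distributionally Robust Constrained Linear Control, arXiv:2612.05120.

[19] Natarajan, K., M. Sim, and J. Uichanco (2010): Tractable Robust Expected Utility and Risk Models for Portfolio Optimization, *Math. Financ.* 20(4), 695-731.

[20] Neufeld, A., and M. Nutz (2018): Robust Utility Maximization with Lévy Processes, *Math. Financ.* 28(1), 82-105.

[21] Pınar, M. Ç., and A. B. Paç (2014): Mean Semi-Deviation from a Target and Robust Portfolio Choice under Distribution and Mean Return Ambiguity, *J. Comput. Appl. Math.* 259, 394-405.

[22] Popescu, I. (2007): Robust Mean-Covariance Solutions for Stochastic Optimization, *Oper. Res.* 55(1), 98-112.

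[23] Tütüncü, R. H., and M. Koenig (2004): Robust Asset Allocation, *Ann. Oper. Res.* 132, 157-187.

[24] Zhou, X. Y., and D. Li (2000): Continuous-Time Mean-Variance Portfolio Selection: A Stochastic LQ Framework, *Appl. Math. Optim.* 42, 19-33.
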